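\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\proj}[1]{\left|#1\right\rangle\!\left\langle#1\right|}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Hidden Certificates and a $2^{\Omega(n^2)}$ Gap between\\
Quantum and Probabilistic 1-way Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A 1-way quantum finite automaton with $n$ states, arbitrary quantum operations
and a fixed success probability above $1/2$ can be simulated by a deterministic
automaton with $2^{O(n^2)}$ states. For every large $n$, we give a language over
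$\{0,1\}$ that such an automaton recognizes with probability $0.52$, and for
which every bounded-error \emph{probabilistic} 1-way automaton needs
$2^{\Omega(n^2)}$ states. At this success probability, the largest possible gap
between the two models is therefore $2^{\Theta(n^2)}$. The previous lower bound
was $2^{\Omega(n\log n)}$, over an alphabet of size $2^{\Omega(n\log n)}$.
The proof turns a promise problem into a language by means of a certificate
that a small quantum automaton can check, but that no small classical automaton
can read with certainty.
\end{abstract}

\section{Introduction}

The state of $q$ qubits is a density matrix with about $4^q$ real parameters.
How much classical memory such a state is worth depends on what it is used for.
As a store of individually retrievable bits it is worth little. Ambainis, Nayak,
Ta-Shma and Vazirani~\cite{antv} showed that a random access encoding of $m$
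bits needs $\Omega(m/\log m)$ qubits, and Nayak~\cite{nayak} improved this to
$\Omega(m)$. As a single message it is worth at most $O(2^q)$ bits, up to a small
constant error. This is because a mixed state is a distribution over pure states,
so a classical sender can draw one of them and describe it to constant precision.
One might expect, then, that a classical machine that flips coins never has to
pay for all $4^q$ parameters.

For finite automata this reasoning is incomplete. An automaton uses the same
memory for arbitrarily many steps, and the errors made in rounding a pure state
can accumulate. On the other hand, an automaton that recognizes a language must
give a clear answer on \emph{every} word, and this strongly limits the ways in
which it can use precision.

\begin{definition}
A \emph{1-way quantum finite automaton} (QFA) with $n$ states consists of an
initial density matrix on $\C^n$, a quantum channel on $\C^n$ for each letter,
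and a two-outcome projective measurement made at the end of the input. It
\emph{recognizes $L$ with probability $p$} if on every word it gives the right
answer with probability at least $p$.

A \emph{1-way probabilistic finite automaton} (PFA) is defined in the same way,
with distributions and stochastic matrices. It \emph{recognizes $L$ with bounded
error} if the infimum of its acceptance probability over words in $L$ is larger
than the supremum over words not in $L$.
\end{definition}

This is the general model of QFAs~\cite{ay}. The automata studied in~\cite{antv}
are those of Kondacs and Watrous~\cite{kw}, which evolve unitarily until they
halt. Those can be much larger than classical automata, and~\cite{antv} asks for
the cost of simulating a PFA by one of them. In the general model a PFA is
already a QFA, so the comparison of the two comes down to the opposite question:
how many states may a PFA need in order to replace an $n$-state QFA?

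Ambainis and Freivalds~\cite{af} showed that $2^{\Omega(n)}$ states may be
needed, which is optimal for automata with pure states. For mixed states, the
known upper bound is $2^{O(n^2)}$~\cite{li,ay}. Freivalds, Ozols and
Man\v{c}inska~\cite{fom} obtained a gap of $2^{\Omega(n\log n)}$ over an
alphabet with $2^{\Omega(n\log n)}$ letters. Ambainis and
Yakary{\i}lmaz~\cite[Section~4.2]{ay} list the true size of the gap as an open
problem. (Without the bounded-error requirement the cost is only
quadratic~\cite{cw}.) We show that the upper bound is attained.

\begin{theorem}
\label{thm-gap}
Fix $p$ with $1/2<p\le 0.52$. Among the languages recognized with probability
$p$ by $n$-state QFAs, the largest number of states needed by a bounded-error
PFA is $2^{\Theta(n^2)}$. The lower bound holds over the alphabet $\{0,1\}$.
\end{theorem}

Thus $q$ qubits can do the work of $\Theta(4^q)$ bits of classical memory, with
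no promise on the input, even if the classical machine is randomized and is
allowed an arbitrarily small margin of correctness. The lower bound comes from
the following family of languages.

\begin{theorem}
\label{thm-main}
For every power of two $m\ge2$ there is a language $L_m\subseteq\{0,1\}^*$ such
that
\begin{enumerate}
\item $L_m$ is recognized with probability $0.52$ by a QFA with $O(\sqrt m)$
states, and
\item every PFA that recognizes $L_m$ with bounded error has at least $2^{m/2}$
states.
\end{enumerate}
\end{theorem}

Our starting point is a promise problem of Ambainis and
Yakary{\i}lmaz~\cite{ay12}. Let $M=2^m$. If the number of steps is promised to be
a multiple of $M$, one slowly rotating qubit can tell whether it is an even or an
odd multiple. A PFA needs $\Omega(M)$ states for this~\cite{ry}. To remove the
promise, we could ask the input to list the successive values of a counter modulo
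$M$. But a classical automaton could then simply watch the counter wrap around.

We therefore \emph{hide} the counter in a pattern of equalities between $m$-bit
strings. A QFA with $O(\sqrt m)$ states can check this pattern with one-sided
error. Any PFA with fewer than $2^{m/2}$ states, however, has computation paths
that are consistent with every value of the counter. These paths are rare, but on
long inputs they are enough to make it lose the parity.

Several ingredients have earlier sources. Winter~\cite{winter} showed that mixed
states of dimension $d$ support equality tests among $2^{\Omega(d^2)}$ strings,
going beyond the pure fingerprints of~\cite{bcww}. Equality tests alone give no
large advantage over PFAs, which can fingerprint too. We also need a version of
these tests that can be nested and run from a fixed set of operations. Ours uses
a maximally mixed register, in the manner of Knill and Laflamme~\cite{kl}. Our way
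of hiding one bit is a variant of Orlitsky's league problem~\cite{orlitsky}.
Making a problem total with certificates that the weaker model cannot exploit is
also the aim of cheat sheets in query complexity~\cite{abk}, although the
mechanism there is different.

\section{The classical bounds}
\label{sec-classical}

We first define a language $K_m$ over a large alphabet and prove the lower bound
for it. The language $L_m$ will be a letter-by-letter encoding of $K_m$. We then
recall the matching upper bound.

Let $M=2^m$. We identify $\{0,1\}^m$ with the integers modulo $M$, least
significant bit first. The alphabet $\Sigma_m$ has four kinds of letters:
$$ [x], \qquad \pair{x}{y} \ \text{ with } x\ne y, \qquad (x), \qquad \#, $$
where $x,y\in\{0,1\}^m$.

\begin{definition}
\label{def-lang}
A \emph{hidden bit} is a word $[u][v][w]\pair{u}{w}$ with $v\in\{u,w\}$. Its
value is $0$ if $v=u$ and $1$ if $v=w$.

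A \emph{round} with \emph{name} $a$ is a word $(a)\,B\,B'\,(a)$, where $B$ and
$B'$ are hidden bits.

A \emph{sweep} is a sequence of $k\ge1$ rounds followed by $\#$, such that the
values $e_j,t_j$ of the first and second hidden bit of the $j$th round satisfy,
as integers,
\begin{equation}
\label{eq-sweep}
t_j=t_{j-1}+e_j \quad (1\le j\le k), \qquad t_0=0, \qquad t_k=1 .
\end{equation}
Exactly one round of a sweep has $e_j=1$. We call it the \emph{marked} round, and
call its name the \emph{value} of the sweep.

A \emph{count} is a nonempty sequence of sweeps with values $0,1,2,\ldots$ modulo
$M$, the last value being $M-1$. The language $K_m$ consists of the counts in
which the number of sweeps is divisible by $2M$.
\end{definition}

The number of sweeps in any count is divisible by $M$. The bits $t_j$ are there
so that the existence of a marked round can be checked locally.

\begin{theorem}
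\label{thm-lower}
Every PFA that recognizes $K_m$ with bounded error has at least $2^{m/2}$ states.
\end{theorem}

\begin{proof}
Consider a PFA with $N$ states, where $N^2<M$. We say that a word \emph{can lead}
from state $s$ to state $s'$ if it does so with positive probability.

\begin{claim}
\label{claim-hide}
For every state $s$ there is a state $s'$ such that some hidden bit of value $0$
and some hidden bit of value $1$ can both lead from $s$ to $s'$.
\end{claim}

\begin{proof}
For each string $u$, choose states $\alpha(u),\beta(u)$ such that $[u]$ can lead
from $s$ to $\alpha(u)$, and also from $\alpha(u)$ to $\beta(u)$. Since $N^2<M$,
two strings $u\ne w$ have the same pair $(\alpha,\beta)$. Then both $[u][u]$ and
$[u][w]$ can lead from $s$ to $\beta$. Let $s'$ be any state to which
$[w]\pair{u}{w}$ can lead from $\beta$.
\end{proof}

Call a sweep \emph{full} if it has $M$ rounds, named $0,\ldots,M-1$ in this order.
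Starting from a state $s$, we fix a sequence of states along a full sweep. At a
letter $(a)$ or $\#$ we take any possible next state, and at a hidden bit we take
the state given by Claim~\ref{claim-hide}. Let $f(s)$ be the last state. This
sequence can be followed for every choice of the values of the hidden bits.
Hence, for \emph{every} $a$, some full sweep of value $a$ can lead from $s$ to
$f(s)$.

We finish with a periodicity argument of the kind used in~\cite{af}. Let
$\mathcal W$ be the finite set of counts that consist of $M$ full sweeps, and let
$Q$ be the average of the transition matrices of the words in $\mathcal W$. Let
$g$ be the $M$-fold iterate of $f$. By the above, the Markov chain $Q$ moves from
$s$ to $g(s)$ with positive probability, for every $s$.

Every cycle of $g$ lies within a cycle of $f$, of some length $\ell\le N$, and has
length $\ell/\gcd(\ell,M)$. This number is odd, because $M$ is a power of two
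larger than $\ell$. Each recurrent class of $Q$ is closed under $g$, so it
contains a cycle of $g$ and has odd period. Let $r$ be the product of the periods
of the recurrent classes. Then $r$ is odd, and $Q^{rj}$ converges as $j\to\infty$.

It follows that the average acceptance probability of a concatenation of $rj$
independent random words from $\mathcal W$ converges. But all these
concatenations are in $K_m$ when $j$ is even, and none is when $j$ is odd. So the
PFA does not recognize $K_m$ with bounded error.
\end{proof}

The matching upper bound is known~\cite{li,ay}. It follows from a packing argument
that goes back to Rabin~\cite{rabin}, which we include for completeness.

\begin{theorem}
\label{thm-upper}
A language recognized with probability $p>1/2$ by an $n$-state QFA has a
deterministic automaton with at most $\bigl(1+\frac1{2p-1}\bigr)^{n^2}$ states.
\end{theorem}

\begin{proof}
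Let $\delta=2p-1$. If some suffix separates two words, then the density matrices
reached on these words are at distance at least $2\delta$ in trace norm. Take one
word from each Myhill--Nerode class. The open balls of radius $\delta$ around
their density matrices are disjoint, and lie in the ball of radius $1+\delta$ in
the $n^2$-dimensional real space of Hermitian matrices. Comparing volumes gives
the bound.
\end{proof}

\section{A dense encoding of strings by unitaries}
\label{sec-encoding}

In this section we encode $m$-bit strings as unitaries of dimension
$O(\sqrt m)$, in such a way that any two can be compared. The encoding is
recursive, which will let us generate it from a constant number of operations in
Section~\ref{sec-binary}.

For a $d\times d$ matrix $B$, let $\tau(B)=\frac1d\tr B$. We use concentration of
measure on the unitary group, in the following form.

\begin{fact}[see~\cite{mm}]
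\label{fact-conc}
There is an absolute constant $c>0$ such that, if $\phi$ is a real function on
the $d\times d$ unitaries that is $\lambda$-Lipschitz in the Hilbert--Schmidt
norm, and $F$ is Haar random, then
$\Pr[\phi(F)\ge \mathbb{E}\phi+t]\le e^{-cdt^2/\lambda^2}$ for all $t>0$.
\end{fact}

\begin{lemma}
\label{lem-mix}
There is a constant $\kappa>0$ with the following property. For any set of at most
$2^{\kappa d^2-3}$ pairs $(B,C)$ of $d\times d$ unitaries, there is a unitary $F$
such that every pair in the set satisfies
$$ |\tau(F^\dagger BFC)-\tau(B)\tau(C)|\;\le\;0.01 . $$
\end{lemma}

\begin{proof}
For Haar random $F$ we have $\mathbb{E}\,F^\dagger BF=\tau(B)I$, so
$\tau(F^\dagger BFC)$ has mean $\tau(B)\tau(C)$. By the Cauchy--Schwarz
inequality it is $(2/\sqrt d)$-Lipschitz in $F$. Apply Fact~\ref{fact-conc} with
$t=0.005$ to its real and imaginary parts and to their negatives. For a suitable
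$\kappa$, a given pair fails with probability at most $4\cdot2^{-\kappa d^2}$.
The union bound finishes the proof.
\end{proof}

Fix an integer $h\ge1$ with $\kappa4^h\ge20$, and let
$d_k=2^{h+\lceil k/2\rceil}$. Then $\kappa d_k^2\ge20\cdot2^k$. Write $m=2^K$ and
$d=d_K$, so that $d=O(\sqrt m)$. We regard a matrix of dimension $d_k$ as a matrix
of any larger dimension $d_l$ by repeating it along the diagonal. This preserves
products, adjoints and $\tau$.

Let $U_0=I$ and $U_1=Z=\mathrm{diag}(1,-1,\ldots,1,-1)$, of dimension $d_0$. Given
unitaries $F_k$ of dimension $d_k$ for $1\le k\le K$, define
\begin{equation}
\label{eq-rec}
U_{xy}\;=\;U_y\,F_k\,U_x \qquad\text{for } x,y\in\{0,1\}^{2^{k-1}} .
\end{equation}

\begin{lemma}
\label{lem-code}
The $F_k$ can be chosen so that $|\tau(U_x^\dagger U_{x'})|\le0.1$ for all
distinct $x,x'\in\{0,1\}^m$.
\end{lemma}

\begin{proof}
We prove the bound for strings of length $2^k$ by induction on $k$. For $k=0$ the
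trace is zero. For $k\ge1$ and $xy\ne x'y'$,
$$ \tau(U_{xy}^\dagger U_{x'y'})=\tau(F_k^\dagger BF_kC),
\qquad\text{where } B=U_y^\dagger U_{y'},\quad C=U_{x'}U_x^\dagger . $$
There are at most $2^{2\cdot2^k}$ such pairs $(B,C)$, so we may choose $F_k$ by
Lemma~\ref{lem-mix}. If $y=y'$ the trace equals $\tau(C)$, and if $x=x'$ it equals
$\tau(B)$. In these cases the induction hypothesis applies directly. Otherwise its
absolute value is at most $0.1^2+0.01\le0.1$.
\end{proof}

To compare two strings, we attach a \emph{probe} $\C^{100}$ to the
\emph{register} $\C^d$. We say that the probe is \emph{raised} if it is found
orthogonal to $\ket0$.

\begin{lemma}
\label{lem-probe}
There is a unitary $A$ on $\C^{100}\otimes\C^d$ with the following property. Let
$x\ne y$ be $m$-bit strings, and let $W$ be $U_y^\dagger U_x$ or
$U_xU_y^\dagger$. Apply $A^\dagger(I\otimes W)A$ to the state
$\proj0\otimes I/d$. In the resulting state,
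\begin{enumerate}
\item the probe is raised with probability at least $0.97$, and
\item the reduced state of the register is $I/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose unitaries $G_0,\ldots,G_{99}$ in turn. For $G_j$ we apply
Lemma~\ref{lem-mix} to the pairs $(W,\,G_i^\dagger W^\dagger G_i)$, for all $i<j$
and all $W$ as in the statement. There are at most
$200\cdot4^m\le2^{20m-3}$ of these. Since $|\tau(W)|\le0.1$, we get
$$ |\tau(G_i^\dagger W^\dagger G_i\;G_j^\dagger WG_j)|\;\le\;0.02 $$
for $i<j$, and by complex conjugation also for $i>j$.

Let $H$ be a unitary that maps $\ket0$ to the uniform superposition, and put
$A=\bigl(\sum_j\proj j\otimes G_j\bigr)(H\otimes I)$. The probe is found in
$\ket0$ with probability $\tau(V^\dagger V)$, where
$V=\frac1{100}\sum_jG_j^\dagger WG_j$. The terms with $i=j$ contribute $0.01$ to
this trace, and the others at most $0.02$. This proves the first part. The reduced
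state of the register is an average of unitary conjugates of $I/d$, which proves
the second.
\end{proof}

When $x=y$, the operator $A^\dagger(I\otimes W)A$ is exactly the identity. A
comparison of equal strings therefore does not disturb the register, even if the
register is at that moment entangled with another probe. This is what allows two
tests to share one register. Giving each test its own register would square the
number of states.

\section{The upper bound for 1-way quantum finite automata}
\label{sec-qfa}

We now prove Theorem~\ref{thm-main}. There are two difficulties.
\begin{itemize}
\item To compare the values of consecutive sweeps, the automaton must hold the
first value while it searches for the marked round of the second sweep. We handle
this in Section~\ref{sec-large}, by nesting one comparison inside another.
\item Over a binary alphabet, the unitaries $U_x$ must be assembled from a fixed
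set of operations, and every word that assembles them wrongly must be rejected.
We handle this in Section~\ref{sec-binary}.
\end{itemize}

\subsection{Technical preliminaries}

An automaton with $c$ classical states and a quantum memory of dimension $D$ is a
QFA with $cD$ states. To \emph{reject} means to enter a non-accepting classical
state and stay there. If one of several QFAs is chosen at random before the input
is read, the result is a QFA whose number of states is the \emph{sum} of theirs.

Each letter of $\Sigma_m$ \emph{carries} two strings. The letter $[x]$ carries
$x,x$, the letter $\pair xy$ carries $x,y$, the letter $(x)$ carries $x,x+1$, and
$\#$ carries $0,0$.

\begin{definition}
\label{def-restricted}
A \emph{restricted} QFA over $\Sigma_m$ has the register $\C^d$, a constant number
of classical states, and further quantum memory of constant dimension. On a letter
that carries $x,y$ it performs five steps:
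\begin{enumerate}
\item a channel;
\item $U_x^\dagger$, $U_y^\dagger$ or $I$ on the register, as selected by the
classical state;
\item a channel;
\item $U_x$, $U_y$ or $I$ on the register, as selected by the classical state;
\item a channel.
\end{enumerate}
The channels act on the whole memory. They depend on the letter only through its
kind, except that the last may also depend on whether $x=0$ and whether $y=0$.
\end{definition}

A restricted QFA has $O(d)$ states. It can \emph{compare} a string $x$ carried by
one letter with a string $y$ carried by a later one. At the first letter it resets
a probe and the register to $\proj0\otimes I/d$, and applies $A$ and then $U_x$.
At the second it applies $U_y^\dagger$ and then $A^\dagger$, and measures whether
the probe is raised. By Lemma~\ref{lem-probe}, this never happens if $x=y$, and
happens with probability at least $0.97$ if $x\ne y$. Because of the reset, the
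outcome is independent of all earlier ones. One comparison may end and the next
begin at the same letter.

\subsection{The construction over the large alphabet}
\label{sec-large}

A word is in $K_m$ if and only if it satisfies the following conditions, each of
which makes sense once the earlier ones hold.
\begin{enumerate}
\item[(C0)] The word is nonempty, and the kinds of its letters follow the pattern
of a sequence of sweeps.
\item[(C1)] In every group $[u][v][w]\pair{u'}{w'}$ we have $u=u'$.
\item[(C2)] In every such group we have $w=w'$.
\item[(C3)] The first and last letters of every round are equal.
\item[(C4)] In every group $v\in\{u,w\}$, every sweep satisfies~(\ref{eq-sweep}),
the first sweep has value $0$, and the last has value $M-1$.
\item[(C5)] For odd $i$, the value of sweep $i+1$, if there is one, is the value
of sweep $i$ plus one modulo $M$.
\item[(C6)] The same holds for even $i$.
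\item[(C7)] The number of sweeps is divisible by $2M$.
\end{enumerate}

\begin{lemma}
\label{lem-tests}
There are restricted QFAs $\T_1,\ldots,\T_7$ such that every word in $K_m$ is
accepted with certainty by all of them, and every other word is rejected with
probability at least $0.9$ by at least one of them.
\end{lemma}

\begin{proof}
All seven check (C0) with their classical states. We design $\T_i$ so that it
never rejects a word in $K_m$, and rejects with probability at least $0.9$ when
(C$i$) is the first condition to fail.

\smallskip\noindent
\emph{Conditions (C1)--(C3).} Each of these is a list of equalities whose spans in
the word do not overlap. The automaton makes the corresponding comparisons, and
rejects if the probe is ever raised.

\smallskip\noindent
\emph{Condition (C4).} In each group, $\T_4$ compares $u$ with $v$ and then $v$
with $w$. If the probe is raised both times, it rejects. This catches a group with
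$v\notin\{u,w\}$ with probability at least $0.97^2$. Otherwise it \emph{reads} the
value $1$ if the probe was raised the first time, the value $0$ if it was raised
the second time, and nothing if it was not raised. Since $u\ne w$ by (C1) and
(C2), a hidden bit is read with probability at least $0.97$, and is never read
wrongly.

The automaton also rejects in each of the following cases:
\begin{itemize}
\item it has read $t_{j-1},e_j,t_j$ (with $t_0=0$ known), and
$t_j\ne t_{j-1}+e_j$;
\item it has read $t_k=0$ in the last round of a sweep;
\item it has read $e_j=1$ in a round of the first sweep whose name $a$ is not $0$;
\item the input ends, and in the sweep just finished it has read $e_j=1$ in a round
whose name has $a+1\ne0$.
\end{itemize}
This takes a constant number of classical states. If all groups are hidden bits
and (C4) fails, then at most three successful readings expose the failure. They
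all succeed with probability at least $0.97^3>0.9$.

\smallskip\noindent
\emph{Conditions (C5) and (C6).} The automaton $\T_5$ treats sweeps $i$ and $i+1$
together for each odd $i$, and $\T_6$ does so for each even $i$. It has an outer
and an inner probe. We write $A_{\rm out}$ and $A_{\rm in}$ for $A$ acting on the
respective probe and the register.

In sweep $i$, it compares $u$ with $v$ in the first hidden bit of each round. The
probe can be raised only in the marked round, and is raised there with probability
at least $0.97$. If it is never raised, the automaton ignores sweep $i+1$.
Otherwise, let $b$ be the name of the marked round plus one. The last letter of
that round carries $b$. At this letter the automaton resets the outer probe and
the register, and applies $A_{\rm out}$ and then $U_b$. Call the resulting state
$\rho_b$. It then waits for sweep $i+1$.

In each round of sweep $i+1$, with name $a$ and first hidden bit
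$[u][v][w]\pair uw$, it acts as follows.
\begin{enumerate}
\item At the opening letter $(a)$, it applies $U_a^\dagger$ and then
$A_{\rm out}^\dagger$.
\item At $[u]$, it resets the inner probe to $\ket0$, but \emph{not} the register.
It applies $A_{\rm in}$ and then $U_u$.
\item At $[v]$, it applies $U_v^\dagger$ and then $A_{\rm in}^\dagger$. It makes the
two-outcome measurement of whether \emph{both} probes are raised, and rejects if
they are.
\item At the closing letter $(a)$, it applies $A_{\rm out}$ and then $U_a$.
\end{enumerate}
In an unmarked round $u=v$, so the unitaries in steps 2 and 3 cancel and the inner
probe is in state $\ket0$. The measurement neither rejects nor changes the state,
and step 4 undoes step 1. So an unmarked round never causes rejection, and the
state is still $\rho_b$ when the marked round begins.

Let $a$ be the name of the marked round. If $a=b$, then the outer probe is in state
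$\ket0$ after step 1, and the automaton does not reject. Suppose that $a\ne b$. By
Lemma~\ref{lem-probe}, after step 1 the outer probe is raised with probability at
least $0.97$, and the reduced state of the register is $I/d$. Since $u\ne v$, the
same lemma shows that in step 3 the inner probe is raised with probability at least
$0.97$. The operations in between do not act on the outer probe, so they do not
change its reduced state. By the union bound, both probes are raised with
probability at least $0.94$. The failure is thus caught with probability at least
$0.97\cdot0.94>0.9$.

\smallskip\noindent
\emph{Condition (C7).} As in~\cite{ay12}, $\T_7$ starts a qubit in $\ket0$,
rotates it by the angle $\pi/(2M)$ at each $\#$, and accepts if it is found in
$\ket0$ at the end. If (C0)--(C6) hold, there are $jM$ sweeps for some integer $j$.
The final state is then $\pm\ket0$ for even $j$ and $\pm\ket1$ for odd $j$.
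\end{proof}

\subsection{Extension to a binary alphabet}
\label{sec-binary}

We replace each letter by a program for the unitaries it calls for. The program
is accompanied by a record of the computation that prints it, so that it can be
checked with few states.

Enlarge the register to
$$ \C^d\oplus\C^{d_1}\oplus\cdots\oplus\C^{d_K}. $$
Its dimension is at most $5d$, since $d_k$ doubles at every second step. We call
the first summand the \emph{main} space. The \emph{instructions} are the following
four unitaries and their inverses: the cyclic shift $S$ of all the basis vectors,
the exchange $X$ of the first two basis vectors, the operator
$F=I\oplus F_1\oplus\cdots\oplus F_K$, and the operator $Z$ on the main space,
extended by the identity.

\begin{claim}
\label{claim-program}
There is a word $\Pi$ of instructions, with exactly $m$ occurrences of $Z$, that
has the following property. For every $x\in\{0,1\}^m$, executing $\Pi$ and
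skipping the $i$th $Z$ whenever $x_i=0$ acts on the main space as $U_x$. Moreover,
a fixed deterministic Turing machine prints $\Pi^{-1}*\Pi$ on input $1^K$ using
$O(K)$ tape cells. Here $*$ is a separator, and $\Pi^{-1}$ is $\Pi$ reversed with
each instruction inverted.
\end{claim}

\begin{proof}
By~(\ref{eq-rec}), $U_x$ applies $Z^{x_1},\ldots,Z^{x_m}$ in this order. Between
the $i$th and the next it applies $F_k$, repeated along the diagonal, where
$2^{k-1}$ is the largest power of two dividing $i$.

To apply this repeated $F_k$ to a vector in the main space, we treat its $d/d_k$
blocks of coordinates one at a time. We exchange the block with the summand
$\C^{d_k}$, apply $F$, and exchange it back. The vector is zero on all the other
added summands, so this applies $F_k$ to the block and changes nothing else. Each
exchange is an explicit product of adjacent transpositions $S^jXS^{-j}$.

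The resulting word is generated, forwards or backwards, by a constant number of
nested loops whose counters have $O(K)$ bits.
\end{proof}

We may take the machine to have one tape and to print at most one symbol per step.
Let $c_0,\ldots,c_t$ be its configurations, padded to a common length $\ell=O(K)$.
A \emph{draft} is a word of the following form.
\begin{itemize}
\item It begins with a symbol naming one of the four kinds of letters, and finishes
with an end symbol.
\item In between, for $j=1,\ldots,t$, it has a block with $c_{j-1}$ on an upper
track and $c_j$ on a lower track, followed by the symbol printed in step $j$, or by
a blank.
\item Each printed $Z$ is tagged with two bits. The tags after $*$ form two strings
$x,y$, which must be the strings carried by a letter of the named kind. The tags
before $*$, read backwards, form two strings $x',y'$.
\end{itemize}
If $x'=x$ and $y'=y$, the draft is the \emph{spelling} of that letter. Drafts are
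words over an alphabet of constant size, and we write them in binary with a fixed
block code. Decoding the blocks multiplies the number of states by a constant.

\begin{definition}
$L_m$ is obtained from $K_m$ by replacing each letter by its spelling.
\end{definition}

\begin{lemma}
\label{lem-format}
There are QFAs $\T_8,\T_9,\T_{10}$ with $O(d)$ states such that every concatenation
of spellings is accepted with certainty by all of them, and every other binary word
is rejected with probability at least $0.9$ by at least one of them.
\end{lemma}

\begin{proof}
The automaton $\T_8$ is classical, and tests whether the word is a concatenation of
drafts. With $O(\ell)$ states it checks the following deterministically:
\begin{itemize}
\item the layout is correct, and every block has length $\ell$;
\item the first upper track of each draft is $c_0$, and the end symbol comes just
after the first step that reaches a halting configuration;
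\item in each block the lower track is the successor of the upper track, and the
printed symbol is the right one;
\item $x$ and $y$ fit the named kind, that is, $x=y$, $x\ne y$, $y=x+1$ or $x=y=0$,
respectively.
\end{itemize}
It remains to check that, within a draft, each lower track equals the next upper
track. For this we use the standard fingerprint modulo a random prime. Read as
integers, the tracks are below $2^{c\ell}$ for an integer constant $c$, so two
different tracks are congruent modulo at most $c\ell$ primes. The automaton picks
one of the first $10c\ell$ primes at the start, and compares the residues. It
catches a difference with probability at least $0.9$. It has
$\ell^{O(1)}=(\log m)^{O(1)}$ states, which is $O(d)$.

The automaton $\T_9$ tests that $x'=x$ in every draft. At the first symbol of a
draft it resets a probe to $\ket0$ and the register to the maximally mixed state on
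the main space, and applies $A$. It then executes the printed instructions, using
the first bit of each tag to decide whether to apply $Z$. By
Claim~\ref{claim-program}, this applies $U_xU_{x'}^\dagger$. At the end symbol it
applies $A^\dagger$, and rejects if the probe is raised. On a concatenation of
drafts, Lemma~\ref{lem-probe} gives the required behavior. The automaton $\T_{10}$
tests $y'=y$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
A restricted QFA can be run on spellings with $O(d)$ states. It performs steps 1, 3
and 5 of Definition~\ref{def-restricted} at the first symbol, at $*$ and at the end
symbol. By the end symbol it has seen whether $x=0$ and whether $y=0$. It performs
steps 2 and 4 by executing $\Pi^{-1}$ and $\Pi$ with the selected tags, or by
ignoring them. Its channels are extended in any way outside the main space. On a
concatenation of spellings this simulation is exact.

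Together with Lemmas~\ref{lem-tests} and~\ref{lem-format}, this gives ten QFAs over
$\{0,1\}$, each with $O(d)$ states. All of them accept every word in $L_m$ with
certainty. Any other word either is not a concatenation of spellings or spells a
word outside $K_m$, so one of the ten rejects it with probability at least $0.9$.
A uniformly chosen one therefore rejects it with probability at least $0.09$.

The final automaton runs this random choice with probability $1/1.91$, and
otherwise rejects. It accepts words in $L_m$ with probability $1/1.91>0.52$, and
other words with probability at most $0.91/1.91<0.48$. It has $O(d)=O(\sqrt m)$
states. This proves part 1.

Different letters have different spellings, all of the same length. So a word is
in $K_m$ if and only if its spelling is in $L_m$. A bounded-error PFA for $L_m$ thus
gives one for $K_m$ on the same states, in which each letter acts by the transition
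matrix of its spelling. Part 2 now follows from Theorem~\ref{thm-lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-gap}]
The upper bound is Theorem~\ref{thm-upper}. For the lower bound, suppose that the
QFA of Theorem~\ref{thm-main} has at most $C\sqrt m$ states. Given a large $n$, let
$m$ be the largest power of two with $C\sqrt m\le n$, and add unused states. Then
$m>n^2/(2C^2)$, so every bounded-error PFA for $L_m$ has more than
$2^{n^2/(4C^2)}$ states.
\end{proof}

\subsection{Some remarks}

We have not optimized the constant $0.52$, but it cannot be raised for free. Running
$k$ copies of a QFA in parallel raises its number of states to the $k$th power,
which destroys the gap proved here. We do not know whether the gap is still
$2^{\Theta(n^2)}$ at success probability $2/3$, or at every constant below $1$.

The lower bound uses computation paths of very small probability, and so depends on
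the PFA being correct on words of every length. Long words are unavoidable. One can
follow a random pure-state trajectory of an $n$-state QFA, rounding after each letter
to a net of mesh $\epsilon/\ell$. This gives a PFA with $(\ell/\epsilon)^{O(n)}$
states whose acceptance probabilities are correct to within $O(\epsilon)$ on words
of length at most $\ell$. A gap of $2^{\Omega(n^2)}$ can therefore appear only at
lengths $2^{\Omega(n)}$. It would be interesting to know whether it can appear at
length $2^{O(n)}$.

Finally, the languages $L_m$ are explicit, but the unitaries $F_k$ and $G_j$ in our
automata come from the probabilistic method. An explicit choice remains to be found.

\end{document}
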